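# Approximating Constant Log Utility Market Makers: Optimal Sampling for Costs, Hardness for Prices

Claude

*Autonomous unpublished manuscript*

## Abstract

The Constant Log Utility Market Maker (CLUM) never loses more than its initial reserve $C_0$, however many outcomes there are. Papireddygari, Wang, Waggoner and Pennock approximate its cost function to relative error. They assume integer holdings, an oracle for the largest payout, and an oracle for the number of outcomes attaining it. We remove the integrality assumption and the counting oracle, and obtain additive error $\epsilon C_0$. For payouts of range $R$ and failure probability $\delta$, we use $O(\epsilon^{-2}\log(3+R/C_0)\log(2/\delta))$ uniformly sampled outcomes. This is optimal in the query model when $R\ge C_0$ and the outcome space is large.

We also determine when more is possible, with all inputs written in binary. On any betting language whose events have efficiently computable sizes, high-precision CLUM costs are polynomial-time equivalent to high-precision costs under the logarithmic market scoring rule (LMSR). If bets on fresh binary events can be added, the same is true of CLUM prices to additive error $1/5$. For disjunctions of two literals, every fixed price error below $1/2$ is #P-hard to achieve. For interval securities with integer holdings, we compute costs and prices deterministically, in time polylogarithmic in the number of outcomes, the trading volume and $1/\epsilon$.

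## 1 Introduction

An automated market maker stands ready to take the other side of any bet, at a charge determined by the bets it has already accepted. This service matters most in combinatorial prediction markets, where there are so many possible bets that two traders seldom want the same one. The same abundance makes the charge difficult to compute, since it depends on exponentially many outcomes.

Most of what is known concerns the LMSR of Hanson [2003]. Chen et al. [2008] proved it #P-hard to price for simple Boolean and permutation bets. Dudík et al. [2021] gave a logarithmic-time implementation for interval bets. Hossain et al. [2025] obtained sublinear time for set systems of bounded VC dimension, and Csikós and Mustafa [2026] reduced the preprocessing that this requires.

*The Constant Log Utility Market Maker:* Chen and Pennock [2007] introduced CLUM, which keeps the expected logarithm of its wealth fixed. It is the prediction-market form of the constant product rule used in decentralized exchanges [Frongillo et al., 2024].

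The closest work to ours is that of Papireddygari et al. [2025]. They prove that exact CLUM pricing is #P-hard, and then give an approximation algorithm (their Theorem 3.4). It assumes nonnegative integer holdings and an oracle for two quantities: the largest payout $q_{\max}$, and the number $s_{qmax}$ of outcomes attaining it. With probability $1-\delta$, it finds the cost $C(q)$ within a factor $1+2\epsilon$, using
$$O\big(\epsilon^{-2}\log^2(1/\epsilon)\,\log^2(C_0+q_{\max})\,\log(2/\delta)\big)$$
samples. We know of no later improvement.

That theorem has three limitations. First, computing $s_{qmax}$ can itself be #P-hard. Second, traders pay differences of costs, so they need an additive guarantee. Deriving error $\epsilon C_0$ from the relative one takes a sample quadratic in $q_{\max}/C_0$. Third, the theorem does not bound the error in prices.

*Our contributions:* We address all three. The prior is uniform throughout.

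1. **Costs.** Given only $q_{\max}$ and uniform samples, we estimate $C(q)$ within $\epsilon C_0$ for real payouts of range $R$. The sample size is $O(\epsilon^{-2}\log(3+R/C_0)\log(2/\delta))$. For nonnegative payouts, relative error $\epsilon$ needs only $O(\epsilon^{-2}\log(2/\delta))$ samples (Theorem 3.3). For $R\ge C_0$, small $\epsilon,\delta$ and many outcomes, the additive bound is optimal among query algorithms, even those told $s_{qmax}$ (Proposition 3.4).

2. **Higher precision and prices.** In the binary input model of Section 2.1, computing CLUM costs to $\ell$ bits is polynomial-time equivalent to doing so for LMSR. If the language allows bets on fresh binary events, then approximating CLUM prices to any fixed error below $1/4$ is also equivalent to these problems (Theorem 2.7). This yields a dichotomy for finite Boolean menus that include literals. It also gives a market in which LMSR prices can be approximated efficiently while CLUM prices are #P-hard to approximate. For two-literal disjunctions, hardness extends to the optimal threshold $1/2$.

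3. **Intervals.** For integer holdings under a known volume bound, we compute both costs and prices deterministically. The dependence on $1/\epsilon$ falls from polynomial to polylogarithmic (Theorem 4.1).

Several of our tools are borrowed. Short exponential sums for $1/x$ appear in Beylkin and Monzón [2010]. Sachdeva and Vishnoi [2013] used them to show that matrix inversion and exponentiation are equivalent, and our cost equivalence is an analogue of theirs. Our extrapolation step follows Butzer [1953] and accelerated Post–Widder inversion (see Jagerman [1978]). Solving a utility equation on a sample is the standard estimator of shortfall risk. Prashanth and Bhat [2022] analyze it for Lipschitz utilities, a class that excludes the logarithm. Our interval structure adapts that of Dudík et al. [2021].

### 1.1 Background

Let $\Omega$ be a set of $N\ge2$ outcomes and let $n=\lceil\log_2N\rceil$. Expectations over outcomes are uniform, and $\log$ is the natural logarithm. A security is an event $S\subseteq\Omega$. Holdings $x_S$ produce the state $q=\sum_Sx_S\mathbf 1_S$, which lists the payout owed in each outcome.

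The CLUM cost $C(q)$ is the unique number above $q_{\max}$ with $\mathbb E\log(C(q)-q)=\log C_0$. A trade from $q$ to $q'$ is charged $C(q')-C(q)$. We work with the *deficit* $d=q_{\max}-q$, the *gap* $g=C(q)-q_{\max}$, and the function
$$F(z)=\mathbb E\log(z+d),\qquad z>0.$$
The invariant and the instantaneous price of $S$ are then
$$F(g)=\log C_0,\qquad p(S)=\frac{\mathbb E[\mathbf 1_S/(g+d)]}{\mathbb E[1/(g+d)]}.\tag{1}$$
Since $F(z)\ge\log z$, we have $0<g\le C_0$.

The LMSR cost with liquidity $b$ is $L_b(q)=b\log\sum_\omega e^{q(\omega)/b}$. Put
$$\varphi_S(t)=\mathbb E[\mathbf 1_Se^{-td}],\qquad \sigma_S=\Pr(S\cap\{d=0\}),$$
and omit the subscript when $S=\Omega$. Then $\varphi(t)\ge\sigma=s_{qmax}/N\ge1/N$, and
$$L_b(q)=q_{\max}+b\log\big(N\varphi(1/b)\big).\tag{2}$$

## 2 Computational Complexity

We first express CLUM through a small number of LMSR markets. We then reverse the reduction, and show that very coarse CLUM prices suffice for this.

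### 2.1 Setting

- A *betting language* is a family of markets, each with an outcome set and a collection of securities. A market's description has length at least $n$. The sizes $|\Omega|$ and $|S|$ are computable in polynomial time.
- A state is a list of securities with rational holdings. The language may require holdings to be nonnegative. We set $R=1+\sum_S|x_S|$, so $d\le R$.
- Holdings and the positive rationals $C_0$ and $b$ are written in binary. The precision $\ell$ is written in unary.
- A language *has coins* if any market can be extended, within the language and in time polynomial in its description and $M$, to $\Omega\times\{0,1\}^M$. The extension must offer the old securities and the securities $\{y_i=1\}$ on the new coordinates.

We compare four problems on a given language.

- **LMSR:** find $L_b(q)$ within $2^{-\ell}$.
- **COST:** find $C(q)$ within $2^{-\ell}$.
- **PRICE:** find the price $p(S)$ of a given security within $2^{-\ell}$.
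- **ROUGH:** find $p(S)$ within $1/4-\gamma$, where $\gamma\in(0,1/4)$ is any fixed constant.

Reductions are deterministic polynomial-time Turing reductions, valid for all oracle answers within the stated tolerance. Multiplying the holdings, $C_0$ and $b$ by a common positive factor scales costs and preserves prices. We may therefore take holdings to be integers when convenient.

We often bisect with an inexact test. Suppose the test correctly compares a candidate with an unknown number whenever they differ by at least $\eta$. The unknown then stays within $\eta$ of the current interval, so logarithmically many tests locate it to $O(\eta)$. When the candidate stands for $\log C_0$, we use a rational $C_0$ whose logarithm is within $\eta$ of it. This changes only the constant.

### 2.2 Reduction from CLUM to LMSR

The following exponential sum is known [Beylkin and Monzón, 2010]. We prove the form we need.

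**Lemma 2.1.** *Let $X\ge1$ and $0<\eta\le1/2$. In time polynomial in $\log(X/\eta)$ one can find a rational $\rho\in(1,2]$ and $O(\log(1/\eta)\log(X/\eta))$ rationals $t_j\in(0,2\log(3/\eta)]$ with the following property. With $h=\log\rho$, every $x\in[1,X]$ satisfies*
$$\Big|h\sum_jt_je^{-t_jx}-\frac1x\Big|\le\frac\eta x,\qquad \Big|h\sum_j(e^{-t_j}-e^{-t_jx})-\log x\Big|\le\eta\log X.$$

*Proof.* Let $\rho=1+1/k$ for a positive integer $k$, and put $y_j=x\rho^j$. Poisson summation for $u\mapsto xe^u\exp(-xe^u)$ gives
$$h\sum_{j\in\mathbb Z}y_je^{-y_j}=\sum_{r\in\mathbb Z}\Gamma(1-2\pi ir/h)\,x^{2\pi ir/h}.$$
The term $r=0$ equals $1$. Since $|\Gamma(1+iy)|^2=\pi y/\sinh(\pi y)=O(e^{-2|y|})$ and $h\le1/k$, the other terms total $O(e^{-2\pi k})$. Choose $k=O(\log(1/\eta))$ to make this at most $\eta/3$.

Keep the nodes $t_j=\rho^j$ lying in $[\eta/(6X),\,2\log(3/\eta)]$. Because $hy_j\le y_{j+1}-y_j$, the omitted small nodes contribute at most $\rho\eta/6\le\eta/3$. Because $ye^{-y}$ decreases for $y\ge1$, the omitted large nodes contribute at most $\int_{\log(3/\eta)}^\infty e^{-y}dy=\eta/3$. This proves the first inequality, and integrating it from $1$ to $x$ proves the second. The number of nodes follows from $h\ge1/(2k)$. ∎

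The gap can be doubly exponentially small in $n$, so we cannot apply the lemma to every value of $g+d$. We instead separate the outcomes with $d=0$ and solve for $\log g$.

**Proposition 2.2.** *Suppose $d$ is integer-valued and at most $R$, where $R\ge1$. For $0<\epsilon\le1$, let*
$$\lambda=\log\big(N(R+C_0+1/C_0)/\epsilon\big).$$
*There are $O(\lambda^2)$ nodes $t_j$, depending only on $N,R,C_0,\epsilon$, with the following property. Given $q_{\max},\sigma,\sigma_S$, and all $\varphi(t_j),\varphi_S(t_j)$ to $O(\lambda)$ bits, one can find $C(q)$ and $p(S)$ within $\epsilon$. This takes $O(\lambda^3)$ operations (arithmetic, $\exp$, $\log$) on $O(\lambda)$-bit numbers.*

*Proof.* For $z\in[0,C_0]$, define
$$F^+(z)=\mathbb E[\mathbf 1_{d>0}\log(z+d)],\qquad I_S(z)=\mathbb E\big[\mathbf 1_{S\cap\{d>0\}}/(z+d)\big].$$
If $d>0$, then $z+d\in[1,X]$ with $X=R+C_0$. Lemma 2.1 gives
$$F^+(z)\approx h\sum_j\big[(1-\sigma)e^{-t_j}-e^{-t_jz}(\varphi(t_j)-\sigma)\big],\qquad I_S(z)\approx h\sum_jt_je^{-t_jz}(\varphi_S(t_j)-\sigma_S),$$
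with errors at most $\eta\log X$ and $\eta$. Fix a large constant $c$ and put $\beta=e^{-c\lambda}$. Taking $\log(1/\eta)$ and the working precision to be large multiples of $\lambda$, we evaluate each function within $\beta$ in $O(\lambda^2)$ operations.

By (1), $\log g$ is the zero of
$$v\mapsto\sigma v+F^+(e^v)-\log C_0.$$
This function has slope at least $1/N$. Since $F^+\le\log X$, its zero lies in $[-N\log(X/C_0),\log C_0]$, an interval of length $e^{O(\lambda)}$. So $O(\lambda)$ bisection steps find $\log g$ within $O(N\beta)$, and hence $g$ within $O(NC_0\beta)$.

Finally,
$$p(S)=\frac{\sigma_S+gI_S(g)}{\sigma+gI_\Omega(g)}.$$
The numerator and denominator are $1$-Lipschitz in $g$, and the denominator is at least $1/N$. The price error is therefore $O(N^2(1+C_0)\beta)$. Both errors are below $\epsilon$ for large $c$. ∎

### 2.3 Reduction from LMSR to CLUM

We pass from coarse prices to $F$, and from $F$ to LMSR. Each step produces a value blurred by an average of independent random variables. The next lemma removes the blur. For $K\ge1$, let
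$$c_j=\frac{(-1)^{K-j}j^K}{j!\,(K-j)!}\quad(1\le j\le K),\qquad\text{so that}\quad\sum_j|c_j|\le\frac{2^KK^K}{K!}\le6^K.$$

**Lemma 2.3.** *Let $W_M$ be the average of $M$ independent copies of $\xi$, where $\xi$ is either uniform on $\{0,2\}$ or exponential with mean $1$. Let $m\ge2304K$. Suppose $f$ is analytic on the disc $|w-1|\le1/2$, and $|f|\le B$ both there and on the supports of $W_m,W_{2m},\dots,W_{Km}$. Then*
$$\Big|f(1)-\sum_{j=1}^Kc_j\,\mathbb Ef(W_{jm})\Big|\le6B\,2^{-K}.$$

*Proof.* Let $P$ be the Taylor polynomial of $f$ at $1$ of degree $K-1$. Expand $(\xi_1+\dots+\xi_M)^r$ and group terms by which indices coincide. This shows that $\mathbb EW_M^r$ is a polynomial in $1/M$ of degree at most $r$, with constant term $1$. The $c_j$ are the Lagrange weights for evaluation at $0$ from the nodes $1/(jm)$. Hence
$$\sum_jc_j\,\mathbb EP(W_{jm})=P(1)=f(1).$$

By Cauchy's estimate, the $r$th Taylor coefficient has modulus at most $B2^r$. It follows that on the supports,
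$$|f(w)-P(w)|\le3B\,(4|w-1|)^K.$$
For $|w-1|\le1/4$, this comes from summing the tail of the series. Otherwise put $u=4|w-1|>1$, and use $|f|\le B$ and $|P|\le B\sum_{r<K}(u/2)^r\le2Bu^K$.

Both distributions satisfy $\mathbb Ee^{s(\xi-1)}\le e^{s^2}$ for $|s|\le1/2$. For $M\ge m$, apply $|y|^K\le(K/(ea))^Ke^{a|y|}$ with $a=\sqrt{KM}$ to get
$$\mathbb E|W_M-1|^K\le2(K/M)^{K/2}\le2\cdot48^{-K}.$$
The total error is at most $6^K\cdot3B\cdot4^K\cdot2\cdot48^{-K}=6B2^{-K}$. ∎

By *evaluating $F$* we mean finding $F(z)$ within $2^{-\ell}$, given a state and a rational $z>0$.

**Proposition 2.4.** *On every betting language, LMSR reduces to evaluating $F$.*

*Proof.* Take integer holdings. From $x-x^2/2\le\log(1+x)\le x$ for $x\ge0$,
$$0\le\mathbb Ed-z\big(F(z)-\log z\big)\le R^2/(2z).$$
The mean $\mathbb Eq=\sum_Sx_S|S|/N$ is known. Taking $z=4R^2$ and rounding therefore gives the integer $q_{\max}=\mathbb Eq+\mathbb Ed$. By (2) and $\varphi\ge1/N$, it remains to find $\varphi(t)$ to polynomially many bits, where $t=1/b$.

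For each outcome, apply Lemma 2.3 with exponential $\xi$, $f(w)=e^{-tdw}$, $B=1$ and $m=2304K$. Averaging over outcomes gives
$$\Big|\varphi(t)-\sum_jc_j\mu_{jm}\Big|\le6\cdot2^{-K},\qquad\text{where }\mu_k=\mathbb E(1+td/k)^{-k}.$$

To find $\mu_k$, put $z=k/t$ and let $\Delta$ be the $k$th forward difference of $F$ at $z$ with step $\tau z$. By the mean value theorem for differences, some $\zeta\in[z,(1+k\tau)z]$ satisfies
$$\frac{(-1)^{k-1}\Delta}{\tau^k(k-1)!}=\mathbb E\Big(\frac z{\zeta+d}\Big)^k\in\big[(1+k\tau)^{-k}\mu_k,\ \mu_k\big].$$
This is within $k^2\tau$ of $\mu_k$. Take $\tau=12^{-K}/k^2$, so that the resulting error in $\varphi(t)$ is at most $2^{-K}$. Errors in $F$ are magnified by at most $6^K(2/\tau)^k$, with $k\le Km$. Thus $\mathrm{poly}(K)$ values of $F$, each to $\mathrm{poly}(K)$ bits, give $\varphi(t)$ within $8\cdot2^{-K}$. ∎

Coarse prices reveal $F$ because of a sharp threshold. When $C_0$ falls slightly below a critical value, almost all of the price moves onto a rare event containing the outcomes of largest payout.

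**Lemma 2.5.** *Let $M\ge2304$ and $\eta=2^{-M/10}$. Consider a market with at most $2^{3M}$ outcomes and deficit $D\le e^M$. Let $A$ be an event with $\Pr(A)\le2^{-M}$ such that $D\ge1/M$ outside $A$. Put $G=\mathbb E[\mathbf 1_{A^c}\log D]$.*

1. *If $\log C_0\ge G+\eta$, then $g\ge\eta/(2M)$.*
2. *If $\log C_0\le G-\eta$, then $p(A^c)\le\exp(-2^{M/2})$.*

*Proof.* If $g<\eta/(2M)$, splitting the invariant over $A^c$ and $A$ gives
$$\log C_0\le G+gM+2^{-M}\log(1+e^M)<G+\eta.$$
This proves the first claim.

The same split gives $\log C_0\ge G+\Pr(A)\log g$. Under the second hypothesis, it follows that $\log g\le-\eta2^M$. Some outcome has $D=0$, so the denominator in (1) is at least $2^{-3M}/g$. Hence
$$p(A^c)\le M2^{3M}\exp(-2^{9M/10})\le\exp(-2^{M/2}).\qquad∎$$

**Proposition 2.6.** *On a language with coins, evaluating $F$ reduces to ROUGH.*

*Proof.* Since $F(z)=\log z+\mathbb E\log(1+d/z)$, we may divide the holdings by $z$ and seek only $F(1)$. Given $K$, let $m$ be the least integer exceeding $\max\{2304K,\,n,\,\log(R+2),\,2/\gamma\}$.

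Fix $M\in\{m,2m,\dots,Km\}$. Add $M$ coins and buy $2/M$ shares of each $\{y_i=1\}$. The new deficit is
$$D=d+W_M,\qquad W_M=\tfrac2M\,\#\{i:y_i=0\}.$$
Lemma 2.5 applies with $A=\{W_M=0\}$. Call its threshold $G_M$, and let $p$ be the price of $\{y_1=1\}$.

If $\log C_0\le G_M-\eta$, then $p\ge p(A)>1-\gamma$.

Suppose instead that $\log C_0\ge G_M+\eta$. For each original outcome, the weights $1/(g+d+W_M)$ differ by a factor of at most $1+2/g\le1+4M/\eta$. Hoeffding's inequality gives $\Pr(W_M<1/2)\le e^{-M/8}$. Therefore
$$p(\{W_M<1/2\})\le(1+4M/\eta)e^{-M/8}\le1/M.$$
When $W_M\ge1/2$, changing $y_1$ from $1$ to $0$ divides the weight by at most $1+4/M$. So $p\le1/M+(1+4/M)(1-p)$, which gives $p\le1/2+2/M<1/2+\gamma$.

Comparing the oracle's answer with $3/4$ distinguishes the two cases. Since $|G_M|\le M$, bisection on $\log C_0$ finds $G_M$ within $O(2^{-M/10})$ using $O(M)$ calls.

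Now $G_M=\mathbb Ef(W_M)$, where $f(w)=\mathbb E\log(d+w)$ for $\operatorname{Re}w>0$ and $f(0)=0$. Lemma 2.3 applies with $B=1+\log(R+2)+\log(Km)$. Combining our estimates of $G_{jm}$ with the weights $c_j$ gives $F(1)$ with error
$$O\big(B2^{-K}+6^K2^{-m/10}\big)=O(B2^{-K}).$$
A value of $K$ polynomial in $\ell$ and the input length suffices. ∎

### 2.4 General complexity result

**Theorem 2.7.** *On every betting language, COST and LMSR are equivalent, and PRICE reduces to them. On every language with coins, LMSR, COST, PRICE and ROUGH are all equivalent.*

*Proof.* Take integer holdings.

*COST and PRICE reduce to LMSR.* Since $q_{\max}\le L_b(q)\le q_{\max}+bn$, a call with $b=1/(4n)$ determines $q_{\max}$. Equation (2) then gives $\varphi(t)$. We obtain $\varphi_S(t)$ from
$$\varphi(t)+(e-1)\varphi_S(t)=\tfrac1N\exp\Big(t\big[L_{1/t}(q+\mathbf 1_S/t)-q_{\max}\big]\Big).$$
At $t=n+3$, the number $N\varphi_S(t)$ is within $1/8$ of the integer $N\sigma_S$, and likewise for $S=\Omega$. These are all the inputs to Proposition 2.2.

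*LMSR reduces to COST.* A call with $C_0=1/4$ determines $q_{\max}$ by rounding. After that, we can compute $g$ for any $C_0$. Fix $z>0$ and $0<\eta\le1$. Because $0<xF'(x)\le1$ for all $x>0$, equation (1) gives
$$\log C_0\ge F(z)+\eta\ \Rightarrow\ g\ge ze^\eta,\qquad \log C_0\le F(z)-\eta\ \Rightarrow\ g\le ze^{-\eta}.$$
Computing $g$ within $z\eta/4$ distinguishes these cases. Bisection over $[\log z,\log(z+R)]$ therefore evaluates $F(z)$, and Proposition 2.4 applies.

Finally, ROUGH reduces trivially to PRICE. With coins, LMSR reduces to ROUGH by Propositions 2.4 and 2.6. ∎

The hardness results below use one observation: *for integer holdings of polynomial size, an LMSR oracle gives the number of outcomes with each payout.* Indeed, $N\varphi(t)=\sum_{k\le R}a_ke^{-tk}$, where $a_k$ counts the outcomes with deficit $k$. Compute this sum within $e^{-tR}/8$ at $t=n+3$. Then find $a_0,a_1,\dots$ in turn by subtracting the known terms, multiplying by $e^{tk}$ and rounding.

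We reduce from counting the independent sets of a graph. This is monotone #2-SAT, which is #P-hard [Valiant, 1979a]. The first corollary parallels the dichotomy of Dyer et al. [2009] for exact partition functions, but holds at constant error.

**Corollary 2.8.** *Fix a finite menu of Boolean predicates. On $\{0,1\}^n$, allow bets on literals and on these predicates applied to distinct variables. If each predicate depends on at most one argument, COST and PRICE are solvable in polynomial time. Otherwise ROUGH is #P-hard, even with nonnegative holdings.*

*Proof.* The language has coins, so it suffices to classify LMSR. In the first case $q=a_0+\sum_ia_ix_i$, and $L_b(q)=a_0+b\sum_i\log(1+e^{a_i/b})$.

An affine $\{0,1\}$-valued function on the cube depends on at most one argument. So in the second case some predicate is not affine over the reals, and it has a nonzero mixed second difference. Fixing its other arguments suitably leaves a function $\alpha_0+\alpha_1x+\alpha_2x'+\alpha_3xx'$ with integer coefficients and $\alpha_3\ne0$.

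Given a graph, use one variable per vertex and fresh variables for the other arguments. Buy one share of the predicate on each edge. Buy literals that cancel the linear terms up to a constant. For each fresh variable, buy $H$ shares of the literal prescribing its value, where $H$ is one more than the total of all earlier holdings.

Outcomes with the prescribed values now pay more than all other outcomes. Their payout is a known constant plus $\alpha_3$ times the number of edges inside $\{i:x_i=1\}$. The payout counts therefore reveal the number of independent sets. ∎

**Corollary 2.9.** *Allow nonnegative holdings of $\{x_i=1\}$ and $\{x_i=x_j\}$ on $\{0,1\}^n$. Then $q_{\max}$ and $s_{qmax}$ are computable in polynomial time. LMSR prices can be approximated within $\epsilon$ in randomized time polynomial in the input length and $1/\epsilon$. Nevertheless, ROUGH is #P-hard.*

*Proof.* The all-ones outcome wins every bet, which gives $q_{\max}$. Join two variables if their agreement has a positive holding. Then $s_{qmax}=2^k$, where $k$ counts the components with no positive holding on a single variable.

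Introduce an extra spin that represents the constant $1$. Up to a known factor, $Z(q)=\sum_\omega e^{q(\omega)/b}$ is then the partition function of a zero-field Ising model with nonnegative couplings. Such partition functions have a fully polynomial randomized approximation scheme [Jerrum and Sinclair, 1993]. The LMSR price of $S$ is $(Z(q+b\mathbf 1_S)/Z(q)-1)/(e-1)$, so it can be approximated as claimed.

For hardness, buy one share each of $\{x_i=1\}$, $\{x_j=1\}$ and $\{x_i=x_j\}$ for every edge $ij$. Together these pay $1+2x_ix_j$, so the payout counts give the number of independent sets. The language has coins, and Theorem 2.7 applies. ∎

We next treat the language studied by Papireddygari et al. [2025]. The threshold $1/2$ below is optimal, since the constant answer $1/2$ attains it.

**Corollary 2.10.** *Allow nonnegative holdings of disjunctions of two literals on distinct variables. For every fixed $\gamma\in(0,1/2)$, it is #P-hard to approximate the CLUM price of such a disjunction within $1/2-\gamma$. For every fixed $c$, it is also #P-hard to approximate it within a factor $2^{s^c}$, where $s$ is the input length.*

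*Proof.* With one share per clause, the payout counts solve #2-SAT. By Proposition 2.4 and rescaling, it therefore suffices to evaluate $F(1)$.

Take $M\ge2304$ at least the input length, with $1+R\le2^{M/10}$. Add variables $u,y_1,\dots,y_M$. Buy $2^M$ shares of each $\bar u\lor y_i$, and one share each of $u\lor y_1$ and $u\lor\bar y_1$. Writing $k=\#\{i:y_i=0\}$, the new deficit is
$$D=d+(1-u)+2^Muk.$$
Lemma 2.5 applies with $A=\{u=1,k=0\}$. Its threshold satisfies
$$0\le G-\tfrac12F(1)-\kappa\le R2^{-M},\qquad\text{where }\kappa=\mathbb E[\mathbf 1_{u=1,k>0}\log(2^Mk)].$$
The constant $\kappa$ is an explicit binomial sum.

Since $0\le F(1)\le\log(1+R)$, a search for $G$ needs only candidates with $\log C_0\le\kappa+\frac12\log(1+R)+1$. If $g\ge1$, the invariant gives $\log C_0\ge\kappa+\frac12\log g$. Thus $g\le e^2(1+R)$ throughout the search.

Consider the security $T=\bar u\lor\bar y_1$. It is disjoint from $A$, so $p(T)\le\exp(-2^{M/2})$ when $\log C_0\le G-\eta$. When $\log C_0\ge G+\eta$, comparing the weights on $u=1$ with those on $u=0$ gives
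$$1-p(T)\le p(\{u=1\})\le(g+1+R)\,2^{-M}(1+1/g)\le27M\,2^{-4M/5}.$$
The queries have length polynomial in $M$. For large $M$, either kind of approximation therefore separates the two cases. Bisection finds $G$, and hence $F(1)$, within $O(2^{-M/10})$. ∎

The polynomial hierarchy is contained in $\mathrm P^{\#\mathrm P}$ [Toda, 1991]. So unless it collapses, even randomized polynomial time with an NP oracle cannot approximate these prices from the holdings and $C_0$. The constant-factor scheme in the appendix of Papireddygari et al. [2025] has a different input: it is given the outcome weights, which already depend on $g$.

## 3 Approximating $C(q)$

Costs are much easier when inverse-polynomial accuracy is enough. In this section payouts are arbitrary reals, and $R$ is any upper bound on $d$. We assume the following.

- We can draw uniform outcomes and evaluate $q$ on them.
- An oracle returns $q_{\max}$.

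The second assumption is necessary for an additive guarantee. With integer holdings and $C_0=1/4$, any estimate of $C(q)$ within $C_0/2$ rounds to $q_{\max}$.

> **Algorithm 1: Estimating $C(q)$.**
> 1. Draw independent uniform outcomes $\omega_1,\dots,\omega_m$.
> 2. Let $C_m(q)$ be the unique $c>\max_iq(\omega_i)$ with $\frac1m\sum_i\log(c-q(\omega_i))=\log C_0$.
> 3. Return $\hat C(q)=\max\{q_{\max},\,C_m(q)\}$.

*Explanation:* Step 2 runs CLUM on the sample. The sample may miss rare outcomes with large payouts, and Step 3 turns out to be the only correction needed. The root in Step 2 lies in a known interval of length $C_0$, so bisection finds it within $2^{-\ell}C_0$ in $O(m\ell)$ operations. We analyze the exact root. The bisection tolerance simply adds to the estimation error.

**Proposition 3.1.** *For every fixed sample, $\hat C$ is convex and monotone, and $\hat C(q+a\mathbf 1)=\hat C(q)+a$. Moreover $\hat C(0)=C_0$ and $q_{\max}\le\hat C(q)\le q_{\max}+C_0$. A market maker that starts at $q=0$ and charges differences of $\hat C$ admits no arbitrage and loses at most $C_0$.*

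*Proof.* The epigraph of $C_m$ consists of the pairs $(q,c)$ for which the numbers $c-q(\omega_i)$ are positive with geometric mean at least $C_0$. The geometric mean is concave and increasing, so $C_m$ is convex and monotone. It commutes with translations, satisfies $C_m(0)=C_0$, and is at most $q_{\max}+C_0$. Taking the maximum with $q_{\max}$ preserves these properties.

It follows that a bundle $r$ costs at least $\min_\omega r(\omega)$, which rules out arbitrage. The loss in outcome $\omega$ is $q(\omega)-\hat C(q)+\hat C(0)\le C_0$. ∎

The logarithm is unbounded below, so Hoeffding's inequality does not apply directly. However, the outcomes that make it very negative also make the invariant steep. The next inequality lets us offset one effect against the other.

**Lemma 3.2.** *If $\Lambda\ge1$, $0<u\le e^\Lambda$ and $|\theta|\le1/(4\Lambda)$, then*
$$u^\theta\le1+\theta\log u+2\Lambda\theta^2\big(1/u-1+\log u\big).$$

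*Proof.* Put $y=\log u$ and $\psi=e^{-y}-1+y$. If $y\le0$, then
$$e^{\theta y}-1-\theta y=\theta^2\int_y^0(s-y)e^{\theta s}ds\le\theta^2\int_y^0(s-y)e^{-s}ds=\theta^2\psi.$$
If $0\le y\le\Lambda$, the left side is at most $e^{1/4}\theta^2y^2/2$. The inequality $e^{-y}\ge(2-y)/(2+y)$ gives $y^2\le(2+y)\psi\le3\Lambda\psi$. Finally, $\frac32e^{1/4}<2$. ∎

**Theorem 3.3.** *Let $\Lambda=\log(3+R/C_0)$. For every state $q$ with $d\le R$ and every $\epsilon>0$,*
$$\Pr\big[\,|\hat C(q)-C(q)|>\epsilon C_0\,\big]\le2\exp\Big(-\frac{m\epsilon^2}{64\Lambda}\Big).$$
*If $q\ge0$ and $m\ge89\,\epsilon^{-2}\log(2/\delta)$, then $|\hat C(q)-C(q)|\le\epsilon\,C(q)$ with probability at least $1-\delta$.*

*Proof.* Rescale so that $C_0=1$. Both $C(q)$ and $\hat C(q)$ lie in $[q_{\max},q_{\max}+1]$, so we may assume $\epsilon\le1$. Let $V=C(q)-q$. Then $g\le V\le1+R$ and $\mathbb E\log V=0$. By Jensen's inequality, $\mathbb E[1/V]\ge1$.

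*Overestimation.* Put $U=V+\epsilon\le e^\Lambda$ and $\mu=\mathbb E\log U=\mathbb E\log(U/V)$. The map $y\mapsto\log(1+\epsilon e^{-y})$ is convex, so $\mu\ge\log(1+\epsilon)\ge\epsilon/2$. Also $\log(U/V)\ge\epsilon/U$, so $\mathbb E[1/U]\le\mu/\epsilon$. Thus $\mathbb E[1/U-1+\log U]\le2\mu/\epsilon$. With $\theta=\epsilon/(8\Lambda)$, Lemma 3.2 gives
$$\mathbb EU^{-\theta}\le1-\theta\mu+4\Lambda\theta^2\mu/\epsilon=1-\theta\mu/2\le1-\frac{\epsilon^2}{32\Lambda}.$$
If $\hat C(q)>C(q)+\epsilon$, then $C_m(q)>C(q)+\epsilon$, and so $\prod_iU(\omega_i)<1$. By Markov's inequality, this has probability at most $(\mathbb EU^{-\theta})^m\le e^{-m\epsilon^2/(32\Lambda)}$.

*Underestimation.* If $g\le\epsilon$, then $\hat C(q)\ge q_{\max}\ge C(q)-\epsilon$ for every sample. Otherwise put $U=V-\epsilon/2\ge V/2$ and $\nu=-\mathbb E\log U$. Then
$$\nu=\mathbb E\log(V/U)\ge\frac\epsilon2\,\mathbb E[1/V]\ge\max\Big\{\frac\epsilon2,\ \frac\epsilon4\,\mathbb E[1/U]\Big\}.$$
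Thus $\mathbb E[1/U-1+\log U]\le4\nu/\epsilon$. With $\theta=\epsilon/(16\Lambda)$, Lemma 3.2 gives
$$\mathbb EU^\theta\le1-\theta\nu+8\Lambda\theta^2\nu/\epsilon=1-\theta\nu/2\le1-\frac{\epsilon^2}{64\Lambda}.$$
If $\hat C(q)<C(q)-\epsilon$, then $\prod_iU(\omega_i)>1$. This has probability at most $e^{-m\epsilon^2/(64\Lambda)}$, which completes the first claim.

*Relative error.* Suppose $q\ge0$ and put $a=\max\{1,q_{\max}\}$. Then $d\le a\le C(q)$. Apply the first claim with $R=a$ and tolerance $\epsilon a$, and note that $64\log(3+a)/a^2\le64\log4<89$. ∎

Dropping the counting oracle makes new markets tractable. In subset betting on permutations [Chen et al., 2008], states have the form $q(\pi)=\sum_ia_{i,\pi(i)}$. Computing $s_{qmax}$ includes counting perfect matchings, which is #P-hard [Valiant, 1979b]. Computing $q_{\max}$ is an assignment problem. So Algorithm 1 runs there without any oracle, in time polynomial in the input length, $1/\epsilon$ and $\log(1/\delta)$.

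The sample size for additive error cannot be improved.

**Proposition 3.4.** *Let $R\ge C_0$, $0<\epsilon\le1/24$ and $0<\delta\le1/16$, and let $N$ be sufficiently large in terms of these. Suppose an algorithm is told $q_{\max}$ and $s_{qmax}$, and otherwise sees $q$ only through $m$ adaptive queries to its entries. If it estimates $C(q)$ within $\epsilon C_0$ with probability $1-\delta$ whenever $d\le R$, then $m\ge c\,\Lambda\epsilon^{-2}\log(1/\delta)$ for an absolute constant $c>0$.*

*Proof.* Take $C_0=1$ and $r=R-1/4$. For $x\in[3/4,7/8]$, let
$$\alpha(x)=\frac{\log(1/x)}{\log(1+r/x)}.$$
Since $r\ge3/4$, we have $\alpha(x)<1/2$ and $\alpha(x)=\Theta(1/\Lambda)$. Differentiation shows that $|(\log\alpha)'|$ is bounded by an absolute constant on this interval.

Define a random state with $q_{\max}=R$ as follows. One fixed outcome has deficit $0$. Each other outcome independently has deficit $R$ with probability $\alpha(x)$, and deficit $1/4$ otherwise. Thus $s_{qmax}=1$.

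For each $z>0$, as $N\to\infty$ the value $F(z)$ converges in probability to
$$(1-\alpha(x))\log(z+1/4)+\alpha(x)\log(z+R).$$
This limit is strictly increasing in $z$ and vanishes at $z=x-1/4$. So for large $N$, the gap is within $\epsilon/4$ of $x-1/4$ with probability at least $1-\delta$.

The algorithm therefore distinguishes $x_0=3/4$ from $x_1=3/4+3\epsilon$, with each error probability at most $2\delta$. Write $\alpha_i=\alpha(x_i)$. Each query adds at most
$$\frac{(\alpha_0-\alpha_1)^2}{\alpha_1(1-\alpha_1)}=O(\epsilon^2/\Lambda)$$
to the Kullback–Leibler divergence $\mathrm{KL}$ between the two transcripts. The two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$ [Bretagnolle and Huber, 1979]. Hence $\mathrm{KL}\ge\log(1/(8\delta))\ge\frac14\log(1/\delta)$, and the claim follows. ∎

*Accuracy over a sequence of trades.* If the sample is drawn once and kept, Proposition 3.1 bounds the loss with certainty. A larger sample also keeps every quote accurate, even against traders who know the sample.

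Suppose there are $k$ securities with holdings in $[-Q,Q]$, so that we may take $R=kQ$. A grid of at most $(2+2kQ/(\epsilon C_0))^k$ states approximates every state within $\epsilon C_0/2$ in the sup norm. Both $C$ and $\hat C$ are $1$-Lipschitz in this norm, since they are monotone and commute with translations. By a union bound, with
$$m\ge64\Lambda\epsilon^{-2}\Big(k\log\big(2+\tfrac{2kQ}{\epsilon C_0}\big)+\log\tfrac2\delta\Big)$$
all these states have error at most $2\epsilon C_0$ simultaneously, with probability at least $1-\delta$.

The average price of a trade of $s>0$ shares is then correct within $4\epsilon C_0/s$. The hardness in Section 2 concerns the limit $s\to0$.

## 4 Pricing Interval Securities with CLUM

The nodes in Proposition 2.2 do not depend on the state. We can therefore maintain its inputs as trades arrive.

### 4.1 Setting

Let $\Omega=\{0,\dots,N-1\}$ with $N=2^n$. Each trade buys or sells an integer number of shares of an interval. We fix an accuracy $\epsilon\in(0,1]$ and a bound $R\ge1$ on the total number of shares traded. As before, $\lambda=\log(N(R+C_0+1/C_0)/\epsilon)$.

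The algorithm sees the trades themselves. Query lower bounds, such as Proposition 3.4, therefore do not apply.

### 4.2 Maintaining costs and prices

**Theorem 4.1.** *In this setting, a deterministic data structure supports trades, returns $C(q)$ within $\epsilon$, and returns the price of any interval within $\epsilon$. Each request takes $O(\lambda^3)$ operations on $O(\lambda)$-bit numbers in the worst case. Each trade adds $O(n\lambda^2)$ stored numbers.*

*Proof.* *Structure.* Use the binary tree of dyadic intervals. Each vertex $u$ has an integer tag $a_u$. For $\omega\in u$, let $q_u(\omega)$ be the sum of the tags on the path from $u$ to $\omega$. At the root this sum is $q(\omega)$. The vertex stores $\mu_u=\max q_u$, the number $s_u$ of maximizers, and
$$Z_u(t_j)=\frac1{|u|}\sum_{\omega\in u}e^{-t_j(\mu_u-q_u(\omega))}$$
for each node $t_j$ of Proposition 2.2. A leaf has $\mu_u=a_u$ and $s_u=Z_u=1$. An untouched subtree is left implicit, with $\mu_u=0$, $s_u=|u|$ and $Z_u=1$.

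For an internal vertex, let $v$ range over its two children and put $\mu^*=\max_v\mu_v$. Then
$$\mu_u=a_u+\mu^*,\qquad s_u=\sum_{v:\,\mu_v=\mu^*}s_v,\qquad Z_u(t)=\frac12\sum_ve^{-t(\mu^*-\mu_v)}Z_v(t).$$

*Update.* Split the traded interval into its $O(n)$ maximal dyadic pieces and add the traded quantity to their tags. Recompute these vertices and their $O(n)$ ancestors from the bottom up. This takes $O(n\lambda^2)$ operations.

The integers are stored exactly. Each $Z_u$ is recomputed from its children with weights summing to at most $1$. Its rounding error is thus at most $n$ times that of one recomputation, however many trades have occurred. So $O(\lambda)$ bits suffice.

*Query.* The root supplies $q_{\max}$, $\sigma$ and all $\varphi(t_j)$. Split the queried interval $S$ into its maximal dyadic pieces $u$. Let $\Delta_u$ equal $q_{\max}-\mu_u$ minus the sum of the tags of the proper ancestors of $u$. Then $\Delta_u\ge0$, and
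$$\varphi_S(t)=\sum_u\frac{|u|}Ne^{-t\Delta_u}Z_u(t),\qquad\sigma_S=\frac1N\sum_{u:\,\Delta_u=0}s_u.$$
Computing these takes $O(n\lambda^2)$ operations. Since $n=O(\lambda)$, Proposition 2.2 completes the proof. ∎

## 5 Conclusion and Future Directions

Given uniform samples, CLUM costs to additive error $\epsilon C_0$ require only the largest payout, and we have determined the sample size up to a constant factor in the regime of Proposition 3.4. High-precision costs are as hard as high-precision LMSR, and no harder. On languages with coins, so are prices at any fixed error below $1/4$.

*Future directions.* Our hardness proofs tune $C_0$ to polynomially many bits. They leave open the complexity of approximate prices when $C_0$ and the holdings are integers of polynomial size. It would also be useful to know which other utility functions satisfy Theorem 2.7, and whether the cubic bound in Theorem 4.1 can be lowered.
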